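\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tn}[1]{\|#1\|_{(m)}}

\begin{document}

\title{Critical slowing down of interior point methods\\
at the $L_1$-reconstruction limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many iterations an interior point method needs for the
$L_1$-reconstruction of an $N$-dimensional Bernoulli--Gaussian signal
from $P=\alpha N$ Gaussian measurements. For random instances this
number is commonly taken to be almost independent of $N$. We prove that
it diverges at the reconstruction limit $\alpha_c(\rho)$. On the critical
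line, every method that stays in a wide two-sided neighbourhood of the
central path needs $N^{1/8-o(1)}$ iterations to reach accuracy $1/N$,
whatever search directions it uses. The exponents are exact. Up to a
factor $N^{o(1)}$, the least possible number of steps is $\mu^{-1/8}$ for
accuracy $\mu$ on the line, and $(\alpha-\alpha_c)^{-1/4}$ slightly above
it. The proof rests on a finite-$N$ form of replica symmetric decoupling:
the density of the cavity field is at most $\sqrt{\pi N}$ times the
Gaussian density.
\end{abstract}

\section{Introduction}

In compressed sensing \cite{Donoho,CRT}, a sparse signal $x^0\in\R^N$ is
recovered from $P<N$ linear measurements $y=Fx^0$, most often by solving
\begin{equation}
\text{minimize }\ \|x\|_1\ \text{ subject to }\ Fx=y. \label{L1}
\end{equation}
Kabashima, Wadayama and Tanaka \cite{KWT} used the replica method to find
the compression rate $\alpha_c(\rho)$ above which this typically succeeds
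for signals of density $\rho$. It equals the weak threshold of Donoho and
Tanner \cite{D06,DT}, and the transition has width $O(N^{-1/2})$
\cite{ALMT}. The case made in \cite{KWT} for the $L_1$ scheme has a second
part: interior point methods solve (\ref{L1}) at a cost of $O(N^3)$. That
is the cost of a bounded number of Newton iterations. How many iterations
does a typical instance really need?

In the worst case, $O(\sqrt N\log N)$ iterations give polynomial accuracy
\cite{Renegar}. Polynomial lower bounds \cite{ToddYe,DNT}, and
exponential ones for data of enormous size \cite{ABGJ}, are known for
specially constructed programs. Typical cases are believed to be very
different. A heuristic of Mizuno, Todd and Ye \cite{MTY} predicts a
logarithmic dependence on $N$ for methods that use wide neighbourhoods of
the central path, although rigorous average-case analyses such as
\cite{AJPY} retain the factor $\sqrt N$. Dunagan, Spielman and Teng
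\cite[Section 1.7]{DST} asked whether a lower bound $N^{c}$ can hold at
all for well-conditioned programs. We know of no such bound for
wide-neighbourhood methods on a natural random ensemble.

We show that the ensemble of \cite{KWT} provides one, and that the cause
is the phase transition itself. Near the critical line, every
path-following method in a wide two-sided neighbourhood needs at least
\begin{equation}
\bigl(|\alpha-\alpha_c|+\sqrt\mu+N^{-1/2}\bigr)^{-1/4}\,N^{-o(1)}
\label{law}
\end{equation}
iterations to reduce the duality gap per variable to $\mu$. We also
construct matching paths on the line and above it. As in
\cite{ABGJ,ADLNV}, we count the pieces of a curve inside the neighbourhood,
so the bound does not depend on how the steps are computed. Message passing
is known to slow down at the threshold \cite{DMM}. By (\ref{law}), path
following with exact second-order information slows down there too.

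\section{Problem setting}

Fix $\rho\in(0,1)$. The components of $x^0$ are i.i.d., equal to zero with
probability $1-\rho$ and standard Gaussian otherwise. The $P\times N$
matrix $F$ is independent of $x^0$ and has i.i.d.\ centred Gaussian
entries of variance $1/N$. Its row space $U$ and its kernel $W=U^\perp$
are uniformly distributed. With $g$ a standard Gaussian variable, put
\begin{equation}
M(\lambda)=\rho(1+\lambda^2)+(1-\rho)\E(|g|-\lambda)_+^2,\qquad
\alpha_c=\min_{\lambda>0}M(\lambda). \label{M}
\end{equation}
At the minimizer $\lambda_*$, Gaussian integration by parts gives
$\alpha_c=\rho+(1-\rho)\Pr(|g|>\lambda_*)$, the expression in \cite{KWT}.
We write $\alpha=P/N$ and $\eps=\alpha-\alpha_c$.

Problem (\ref{L1}) becomes a linear program on writing $x=z^+-z^-$ with
$z=(z^+,z^-)\ge0$ and minimizing $\sum_jz_j$. The dual program maximizes
$y\cdot u$ subject to $s=(1-v,1+v)\ge0$, where $v=F^{\rm T}u\in U$. The
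index $i$ runs over the $N$ sites and $j$ over the $2N$ variables. A
\emph{point} is a feasible pair $(z,s)$ with positive entries, and its
\emph{gap} is $\mu=z\cdot s/(2N)$. Since $W\perp U$, any two points
satisfy
\begin{equation}
(z-z')\cdot(s-s')=0. \label{orth}
\end{equation}
For each $\mu>0$ there is a unique point with $z_js_j=\mu$ for all $j$
\cite{Wright}. We call it the \emph{centre}. It is characterized by
\begin{equation}
x_i=\frac{2\mu v_i}{1-v_i^2},\qquad x-x^0\in W,\qquad
v\in U\cap(-1,1)^N. \label{centre}
\end{equation}
The centres form the central path, whose wide neighbourhood is
\[
\cN(\Gamma)=\{(z,s):\ \mu/\Gamma\le z_js_j\le\Gamma\mu\ \text{ for all }j\}.
\]

An \emph{arc} is a curve in $\cN(\Gamma)$ along which $(z,s)$ is a
polynomial of degree at most $k$ in a real parameter. Define
\begin{quote}
$T(\mu_0,\mu)$ = the least number of arcs in a continuous curve that
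leads from a point of gap at least $\mu_0$ to a point of gap at most $\mu$.
\end{quote}
The curve may depend on $F$ and $x^0$ in any way. Thus $T$ bounds from
below the iteration count of short-step and predictor--corrector methods,
of long-step methods in $\ell_\infty$ or symmetric neighbourhoods
\cite{MTY,CG}, and of their higher-order versions. We allow any $k\ge1$
and any $\Gamma>1$ bounded away from $1$ with $k\Gamma=N^{o(1)}$.

Throughout, $L=\log N$, $|\cdot|$ is the Euclidean norm, $\eta>0$ is a
small fixed number, and $N$ is large. Positive constants $c,C$, and those
implicit in $\lesssim$ and $\asymp$, depend only on $\rho$ and $\eta$. We
write $A\prec B$ for $A\le Q^CB$, where $Q=L$, except in
Section~\ref{sec:lower}, where $Q=k\Gamma L$. An event holds \emph{with
overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-D})$
for every $D$. All such estimates below are uniform, so polynomially many
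of them may be used together.

\section{Analysis}

A general point of $\cN(\Gamma)$ depends on $F$ in a way we cannot
control. We therefore describe the centre first, and then show that the
subspaces $W$ and $U$ leave little room to move around it. The three
propositions of this section are proved in the appendices.

Fix $\mu$, let $(x,v)$ be the centre, and let $e=x-x^0$. Let $R$ be the
length of an independent standard Gaussian vector in $\R^N$. Define
\[
g=R\Bigl(\sqrt\alpha\,\frac e{|e|}+\sqrt{1-\alpha}\,\frac v{|v|}\Bigr),
\qquad \sigma=\frac{|e|}{\sqrt\alpha R},\qquad
\chi=\frac{\sigma\sqrt{1-\alpha}\,R}{|v|}.
\]
Then, identically,
\begin{equation}
x_i+\chi v_i=h_i:=x_i^0+\sigma g_i. \label{cavity}
\end{equation}
Together with (\ref{centre}), this is the single-site problem of
\cite{KWT}, with soft thresholding smoothed by the barrier. The replica
method asserts that the cavity field $g$ behaves like a Gaussian vector.
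For the Lasso with fixed regularization this is known in the sense of
empirical distributions \cite{BM,MM}. We need a form that remains valid at
criticality and as $\mu\to0$.

\begin{proposition}\label{p:dec}
Let $1\le P<N$, $\mu>0$ and $x^0\ne0$ be fixed.
\begin{enumerate}
\item[(a)] The density of $g$ is at most $\sqrt{\pi N}$ times the standard
Gaussian density on $\R^N$.
\item[(b)] Given $v$, the subspace $U'=U\cap\{v,e\}^\perp$ has a density
with respect to the uniform law on $(P-1)$-dimensional subspaces of
$\{v,e\}^\perp$. The $L^2$ norm of this density is at most $N$.
\end{enumerate}
\end{proposition}

Hence whatever holds w.o.p.\ for a Gaussian $g$ and a uniform $U'$ holds
w.o.p.\ at the centre. Call $\mu$ \emph{admissible} if
\[
N^{-1/\eta}\le\mu\le N^{-\eta},\qquad |\eps|\le N^{-\eta},\qquad
\eps\ge-\sqrt\mu,\qquad |\eps|+\sqrt\mu\ge N^{-1/2+\eta}.
\]
Put
\[
\lambda=\frac\chi\sigma,\quad \omega=\sqrt{\frac\mu\sigma},\quad
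\theta_i=\frac{|h_i|-\chi}{\sigma},\quad
\zeta_i=\max(z_i^+,z_i^-),\quad d_i=1-|v_i|.
\]
Here $\theta_i$ is the signed distance of site $i$ from the threshold, and
$\omega$ is the width over which the threshold is smoothed. Note that
$\zeta_id_i=\mu=\sigma\omega^2$. We call the larger of $z_i^\pm$ the
\emph{major} variable of the site. The \emph{minor} variable is at most
$\mu$, and its slack is at least $1$.

\begin{proposition}\label{p:prof}
For admissible $\mu$, the following hold w.o.p.
\begin{enumerate}
\item[(i)] $\lambda\asymp1$, \ $\omega^2\asymp|\eps|+\sqrt\mu$, \
$\sigma\lesssim\omega^2$, \ $|e|\asymp\sigma\sqrt N$ and
$\|e\|_\infty\lesssim\sigma L$.
\item[(ii)] $\zeta_i\asymp\sigma(\omega+\theta_i)$ if $\theta_i\ge0$, and
$d_i\asymp\omega+|\theta_i|$ if $\theta_i\le0$.
\item[(iii)] $\#\{\theta_i>0\}=P+O(N\omega)$. Moreover
$\#\{|\theta_i|\le t\}\lesssim Nt$ for $t\ge\omega$, and
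$\#\{0<\pm\theta_i\le t\}\gtrsim Nt$ for either sign and $\omega\le t\le c$.
\item[(iv)] The set $I_1=\{i:x_i^0=0,\ 1\le\theta_i\le2\}$ has at least
$cN$ elements. There is a set $I_2$ with $|I_2|\prec N\omega^2$ outside
which $|e_i|\le\zeta_i$. If $\sigma\ge N^{-1/2}$, there is a set $I_3$
with $|I_3|\asymp N\sigma$ on which $|e_i|\gtrsim\sigma$ and
$\zeta_i\lesssim\mu$.
\end{enumerate}
\end{proposition}

For a vector $X$ let $\tn X=\max_{|J|=m}|X_J|/\sqrt m$ be the root mean
square of its $m$ largest entries. For every set $J$ we have
$\sum_{i\in J}|X_i|\le(|J|+m)\tn X$, and $|X|\lesssim\sqrt N\tn X$. We
decompose each $X\in W$ orthogonally as
\[
X=ae+X',\qquad a=X\cdot e/|e|^2 .
\]

\begin{proposition}\label{p:rig}
Let $\mu$ be admissible. There are constants $c_1,C_1$ such that the
following hold w.o.p., simultaneously for all $X\in W$ and $V\in U$.
\begin{enumerate}
\item[(a)] Let $\tau=N^\delta\omega$ with $\delta>0$ fixed, suppose
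$\tau\le L^{-3}$, and let $m=\lfloor cN\tau\rfloor$. Then
\[
\tn{X'}\prec\frac{A(X)}{N\tau}+|a|\sigma\tau,\qquad
\tn V\prec\frac{B(V)}{N\tau},
\]
where
\begin{align*}
A(X)&=\sum_{\theta_i\le-c_1\tau}|X_i|
 +\sum_{0<\theta_i\le\tau}(-X_i\sgn h_i)_+,\\
B(V)&=\sum_{\theta_i\ge c_1\tau}|V_i|
 +\sum_{-\tau\le\theta_i\le0}(V_i\sgn h_i)_+ .
\end{align*}
\item[(b)] Let $m=\lfloor N\omega\rfloor$. For every set $J$ with
$|J|\le m/L^3$,
\[
\tn{X'}\prec\frac1{N\omega}\sum_{i\notin J,\ \theta_i\le C_1\omega}|X_i|
+|a|\sigma\omega,\qquad
\tn V\prec\frac1{N\omega}\sum_{i\notin J,\ \theta_i\ge-C_1\omega}|V_i|.
\]
\end{enumerate}
\end{proposition}

These statements already suggest the exponent. On the critical line
$\sigma\asymp\omega^2\asymp\sqrt\mu$, so the error must shrink as the gap
decreases. The $N\omega^2$ sites of $I_3$ carry small signal components
that have not yet been detected. There $x_i$ is pinned near zero, and the
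error cannot shrink. Reducing the error elsewhere by a fraction $a$
therefore creates a mismatch of norm $a\sigma\omega\sqrt N$. It has to be
absorbed by the $N\omega$ sites at the threshold, each of which can move
by about $\sigma\omega$ in one step. This forces
$a\lesssim\sqrt\omega\asymp\mu^{1/8}$.

\section{Results}

\begin{theorem}\label{main}
Let $0<\mu<\mu_0$ and $\Delta=|\alpha-\alpha_c|+\sqrt\mu+N^{-1/2}$.
\begin{enumerate}
\item[(a)] If $\mu_0\ge N^\eta\Delta^2$, then w.o.p.\
$T(\mu_0,\mu)\ge N^{-\eta}\Delta^{-1/4}$.
\item[(b)] If $\mu$ and $\mu_0$ are admissible, then w.o.p.\
$T(\mu_0,\mu)\le(\log N)^C\Delta^{-1/4}$, and straight segments suffice.
\end{enumerate}
\end{theorem}

If $P=\alpha_cN+O(\sqrt N)$, the theorem gives
\[
T(1,1/N)\ge N^{1/8-o(1)},\qquad
T(N^{-b_0},N^{-b})=N^{b/8+o(1)}\quad(0<b_0<b<1).
\]
If $\alpha-\alpha_c\asymp N^{-\nu}$ with $0<\nu<1/2$, it gives
\[
T(N^{-b_0},N^{-b})=(\alpha-\alpha_c)^{-1/4}N^{o(1)}\qquad(0<b_0<2\nu\le b).
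\]
The instances are well conditioned in the sense of \cite{DST}. Indeed,
the singular values of $F$ are of order one, the all-ones vector solves
the homogeneous primal equations, and $u=0$ has unit slacks. Perturbations
of norm $c/\sqrt N$ therefore leave both programs feasible, so Renegar's
condition number is polynomial in $N$.

Both parts of the proof use a standard estimate. Let $z$ and $z'$ belong
to the centres of gaps $\mu$ and $w\mu$, where $w=1-t\ge1/2$, and put
$r_j=z_j'/z_j$. By (\ref{orth}), $\sum_j(r_j+w/r_j)=2N(1+w)$. Equivalently,
$\sum_j(\sqrt{r_j}-\sqrt{w/r_j})^2=2N(1-\sqrt w)^2$. Hence
$u_j=|\sqrt{r_j}-1/\sqrt{r_j}|$ satisfies
\begin{equation}
\sum_ju_j^2\lesssim Nt^2,\qquad |r_j^{\pm1}-1|\le u_j+u_j^2. \label{chord}
\end{equation}

\subsection{The lower bound}\label{sec:lower}

Let $\delta=\eta/3$. We may assume $\Delta\le N^{-10\delta}$, since
otherwise the claimed bound is less than one. Put
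$\mu_*=N^{2\delta}\Delta^2$ and $\Lambda=Q^6$. Every
$\bar\mu\in[\mu_*/\Lambda,\Lambda L\mu_*]$ lies between $\max(\mu,1/N)$
and $\mu_0$. It is admissible with $\delta/2$ in place of $\eta$, and its
centre has $\sigma\asymp\omega^2\asymp\sqrt{\bar\mu}$.

In Steps 1--3 we fix such a $\bar\mu$ and mark its centre by bars. The
symbols $e,\sigma,\omega,\theta_i,\zeta_i,d_i$ refer to this centre. We
assume the conclusions of Propositions \ref{p:prof} and \ref{p:rig}(a),
with $\tau=N^\delta\omega$. Note that $\omega\le N^{-4\delta}$.

\medskip\noindent\emph{Step 1: points of the neighbourhood differ from the
centre essentially only along $e$.}
Let $(z,s)\in\cN(\Gamma)$ have gap in $[\bar\mu/\Lambda,\Lambda\bar\mu]$.
Then $w_j=z_js_j/\bar\mu$ lies in $[1/G,G]$ with $G=\Gamma\Lambda$. If the
gap equals $\bar\mu$, we may take $G=\Gamma$. Put $r_j=z_j/\bar z_j$, so
that $s_j/\bar s_j=w_j/r_j$. Define
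\begin{gather*}
X=x-\bar x=ae+X',\qquad V=v-\bar v,\qquad Y=\tn{X'}/\sigma+\tn V,\\
\Psi=\sum_{j:\ r_j\notin[1/(2G),\,2G]}(r_j+1/r_j).
\end{gather*}
We bound $Y$ and $\Psi$ in terms of each other.

If $\theta_i\le-c_1\tau$, then $|X_i|\le(2+r_i^++r_i^-)\zeta_i$ and
$\zeta_i\lesssim\sigma\omega^2/|\theta_i|$. If $0<\theta_i\le\tau$, then
$-X_i\sgn h_i\le\zeta_i+r_j\bar\mu$, where $j$ is the minor variable, and
$\zeta_i\lesssim\sigma\tau$. If $\theta_i\ge c_1\tau$, then
$|V_i|\le(1+G/r_j)d_i$, where $j$ is the major variable, and
$d_i\lesssim\omega^2/\theta_i$. If $-\tau\le\theta_i\le0$, then
$V_i\sgn h_i\le d_i\lesssim\tau$. Summing over dyadic ranges of
$|\theta_i|$ with Proposition \ref{p:prof}(iii) gives
\begin{equation}
A(X)/\sigma\prec N\tau^2+\omega^2\Psi/\tau,\qquad
B(V)\prec N\tau^2+\omega^2\Psi/\tau. \label{AB}
\end{equation}
By Proposition \ref{p:rig}(a),
\begin{equation}
Y\prec(1+|a|)\tau+N^{-2\delta}\,\Psi/N. \label{YPsi}
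\end{equation}

For the reverse bound, write (\ref{orth}) as
\begin{equation}
\sum_j(r_j-1)(1-w_j/r_j)=0. \label{energy}
\end{equation}
The indices that appear in $\Psi$ contribute at least $\Psi/(8G)$ to this
sum. For every other index, both factors are $\prec1$ in absolute value.
The term is then $\prec$ the least of $1$, $|z_j/\bar z_j-1|$ and
$|s_j/\bar s_j-1|$. We use the following bounds for this minimum.
\begin{itemize}
\item For a minor variable, it is at most $|V_i|$.
\item For a major variable with $|\theta_i|\le\tau$, it is at most $1$.
\item For a major variable with $\theta_i<-\tau$, it is at most
$|V_i|/d_i\lesssim|V_i|/|\theta_i|$.
\item For a major variable with $\theta_i>\tau$ and minor partner $j'$, it
is at most
\[
\frac{|X_i|+(1+r_{j'})\bar\mu}{\zeta_i}\lesssim
\frac{|X_i|}{\sigma\theta_i}+(1+r_{j'})\frac{\omega^2}\tau .
\]
\end{itemize}
For $t\ge\tau$, the sum of $|X_i|/\sigma+|V_i|$ over $|\theta_i|\le t$ is
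$\prec N\min(t,1)(|a|+Y)$. Dyadic summation therefore gives
$\Psi\prec N(\tau+|a|+Y)+(N+\Psi)\omega^2/\tau$. Since
$\omega^2/\tau\le\omega\le\min(\tau,N^{-4\delta})$ and $Q=N^{o(1)}$, it
follows that $\Psi\prec N(\tau+|a|+Y)$. Substituting in (\ref{YPsi}) and
absorbing the term in $Y$, we obtain
\begin{equation}
Y\prec(1+|a|)\tau+N^{-2\delta}|a|,\qquad\text{and}\qquad
\Psi\prec N\tau\ \text{ if }a=0. \label{step1}
\end{equation}

\medskip\noindent\emph{Step 2: the size of the error.}
By (\ref{energy}), $\sum_j(r_j+w_j/r_j)\le4GN$. So at least half of the
sites of $I_1$ have both ratios $r_i^\pm$ in $[c/G^2,CG]$. On $I_1$ we have
$e_i=\bar x_i$ and $|\bar x_i|\asymp\sigma$, and the minor variable is
$O(\omega^2)$ times the major one. Hence on these sites
\[
x_i/\bar x_i=1+a+X_i'/\bar x_i\in[c/G^2,\,CG].
\]
By (\ref{step1}), $|X'|\le N^{-\delta}(1+|a|)|e|$. At one of these sites,
therefore, $|X_i'/\bar x_i|\lesssim N^{-\delta}(1+|a|)$. As $G=N^{o(1)}$,
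we conclude that
\begin{equation}
c/G^2\le1+a\le CG,\qquad |x-x^0|=(1+o(1))(1+a)|e|. \label{step2}
\end{equation}
In particular, every point of $\cN(\Gamma)$ with gap exactly $\bar\mu$
satisfies
\begin{equation}
c\,\Gamma^{-2}\le|x-x^0|/\sqrt{N\bar\mu}\le C\Gamma. \label{size}
\end{equation}

\medskip\noindent\emph{Step 3: a short move hardly changes the error.}
Let $(z^*,s^*)$ be a point as in Step 1 with $a=0$, so that its value of
$\Psi$ is $\Psi^*\prec N\tau$. Let $z$ be any feasible vector with
$0\le z\le2z^*$, and again write $x-\bar x=X=ae+X'$. The first bound in
(\ref{AB}) used only upper bounds on the ratios $r_j$. It therefore holds
for $X$ with $\Psi^*$ in place of $\Psi$, and Proposition \ref{p:rig}(a)
gives
\[
\tn{X'}\prec(1+|a|)\sigma\tau .
\]
Let $K=|I_3|\asymp N\omega^2$, so that $K\le m$. On $I_3$ we have
$\zeta_i\lesssim\bar\mu$, whence
$\sum_{I_3}|X_i|\prec\bar\mu(K+\Psi^*)\prec K\sigma\tau$. Summing
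$|ae_i|\le|X_i|+|X_i'|$ over $I_3$ yields
\[
|a|K\sigma\prec K\sigma\tau+\sqrt{Km}\,(1+|a|)\sigma\tau .
\]
Now $\tau\sqrt{m/K}\asymp N^{3\delta/2}\sqrt\omega\le N^{-\delta/2}$. Thus
$|a|\prec N^{3\delta/2}\sqrt\omega$, and consequently
\begin{equation}
\Bigl|\frac{|x-x^0|}{|e|}-1\Bigr|\prec N^{3\delta/2}\sqrt\omega.
\label{step3}
\end{equation}

\medskip\noindent\emph{Step 4: cutting arcs into short pieces.}
Along an arc the gap is a polynomial of degree at most $2k$. The part of
the arc on which the gap lies in $[1/N,1]$ is thus a union of $O(kL)$
intervals, on each of which the gap varies by a factor at most $2$.
Rescale one of them to $[0,1]$. There the polynomial $q=z_js_j$ satisfies
$\max q\le2\Gamma^2\min q$. Markov's inequality for polynomials gives
$|q^{(l)}|\le(8k^2)^l\max q$ on $[0,1]$. By Taylor's formula, $q$ has no
complex zero within distance $c/(k\Gamma)^2$ of $[0,1]$. The same is then
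true of $z_j$, so $|(\log z_j)'|\lesssim k^3\Gamma^2$.

Hence, for a curve of $T$ arcs, the part with gap in $[1/N,1]$ is covered
by $\prec T$ \emph{short pieces}, on each of which every $z_j$ varies by a
factor at most $2$.

\medskip\noindent\emph{Step 5: counting.}
Let $\mathcal G$ be a geometric grid in $[\mu_*,L\mu_*]$ with ratio
$1+N^{-3}$. With overwhelming probability, Steps 1--3 apply to all gaps in
$\mathcal G\cup\Lambda\mathcal G\cup\Lambda^{-1}\mathcal G$. Take any curve
counted by $T(\mu_0,\mu)$ and any $\bar\mu\in\mathcal G$. The curve has a
portion that runs from gap $\Lambda\bar\mu$ to gap $\bar\mu/\Lambda$ and
stays between these values. Apply (\ref{size}) at the two ends. Since
$\sqrt\Lambda\ge\Gamma^2L$, the ratio $|x-x^0|/|e(\bar\mu)|$ exceeds $2$ at
the start and is below $1/2$ at the end. By (\ref{step2}), the coefficient
$a$ relative to $\bar\mu$ is positive at the start and negative at the
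end. So it vanishes somewhere. By (\ref{step3}), throughout a short piece
containing that point,
\begin{equation}
\bigl|\log|x-x^0|-\log|e(\bar\mu)|\bigr|
\prec N^{3\delta/2}\mu_*^{1/8}=N^{7\delta/4}\Delta^{1/4}. \label{piece}
\end{equation}

Since $|e(\bar\mu)|\asymp\sqrt{N\bar\mu}$, the numbers $\log|e(\bar\mu)|$
for $\bar\mu\in\mathcal G$ span an interval of length at least $1$. By
(\ref{chord}), together with $|\bar z|\lesssim\sqrt N$ and $|e|\ge1$,
consecutive ones differ by $O(N^{-2})$. By (\ref{piece}), one short piece
serves only values lying in an interval of length
$\prec N^{7\delta/4}\Delta^{1/4}$. Therefore
$N^{-7\delta/4}\Delta^{-1/4}\prec T$, which proves
Theorem~\ref{main}(a).\qed

\subsection{The upper bound}

Let $t=\Delta^{1/4}L^{-C_2}$, where $C_2$ is a large constant chosen last.
We join the centre $(\bar z,\bar s)$ of any gap $\bar\mu\in[\mu,\mu_0]$ to
the centre $(z',s')$ of gap $(1-t)\bar\mu$ by $\lceil L^2\rceil$ segments.
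Doing this $O(L/t)$ times proves Theorem~\ref{main}(b). We use
Propositions \ref{p:prof} and \ref{p:rig}(b) at $\bar\mu$, and set
$\kappa=t/\sqrt\omega\lesssim L^{-C_2}$.

At a centre of gap $\mu$, the substitution $v_i=\tanh\psi_i$ gives
$x_i=\mu\sinh2\psi_i$ and $z_i^\pm=\mu(1+\exp(\pm2\psi_i))/2$. Let
\[
J=\{i:\ |\psi_i'-\bar\psi_i|>1/L\}.
\]
Outside $J$, all variables and slacks change by factors $1+O(1/L)$. Since
$r_i^+/r_i^-=\exp(2(\psi_i'-\bar\psi_i))$, estimate (\ref{chord}) shows
that $|\psi_i'-\bar\psi_i|\lesssim L$ and that
$|J|\le CL^2N\omega\kappa^2\le m/L^3$. We will move the sites of $J$ along
the hyperbolas $z_js_j=\text{const}$ and let the other sites restore
feasibility.

\medskip\noindent\emph{The displacement on $J$ is small.}
Let $X=x'-\bar x=ae+X'$ and $V=v'-\bar v$. For $\theta_i\le C_1\omega$ we
have $\zeta_i\lesssim\sigma\omega^2/(\omega+|\theta_i|)$, and the squares
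of these numbers sum to $O(N\sigma^2\omega^3)$. The same holds for
$\sigma d_i$ on $\theta_i\ge-C_1\omega$. By (\ref{chord}) and the
Cauchy--Schwarz inequality,
\[
\sum_{\theta_i\le C_1\omega}|X_i|\lesssim N\sigma\omega^2\kappa,\qquad
\sum_{\theta_i\ge-C_1\omega}|V_i|\lesssim N\omega^2\kappa,\qquad
\sum_{i\in I_1}|X_i|\lesssim N\sigma t.
\]
Proposition \ref{p:rig}(b), with no excluded set, gives
$\tn V\prec\omega\kappa$ and $\tn{X'}\prec\sigma\omega(\kappa+|a|)$. The
third sum gives $|a|\lesssim t+\tn{X'}/\sigma$. As $\omega$ is polynomially
small, $|a|\prec\kappa\sqrt\omega$ and $\tn{X'}\prec\sigma\omega\kappa$.

For $i\in J$ we have
$\bar\mu|\sinh2\psi_i'-\sinh2\bar\psi_i|\gtrsim\zeta_i/L$. Since $tL\to0$,
the left side is $\asymp|X_i|$, and so $\zeta_i\lesssim L|X_i|$. Treating
$I_2$ separately, we get $|e_J|\prec|X_J|+\sigma\omega\sqrt N$. Inserting
this in $|X_J|\le\sqrt m\tn{X'}+|a||e_J|$, we obtain
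\begin{equation}
|X_J|/\sigma+|V_J|\prec\kappa\sqrt{N\omega^3}. \label{small}
\end{equation}

\medskip\noindent\emph{The other sites can absorb it.}
We claim that for all $\tilde V\in U$ and $\tilde X\in W$,
\begin{equation}
\sigma\sqrt{N\omega^3}\,|\tilde V_J|\prec\sum_{i\notin J}\zeta_i|\tilde V_i|,
\qquad
\sqrt{N\omega^3}\,|\tilde X_J|\prec S:=\sum_{i\notin J}d_i|\tilde X_i|.
\label{absorb}
\end{equation}
The first bound follows from Proposition \ref{p:rig}(b), because
$\zeta_i\gtrsim\sigma\omega$ when $\theta_i\ge-C_1\omega$. For the second,
write $\tilde X=\tilde ae+\tilde X'$. Since $d_i\gtrsim\omega$ when
$\theta_i\le C_1\omega$, we have
$\tn{\tilde X'}\prec S/(N\omega^2)+|\tilde a|\sigma\omega$. Summation over
$I_1\setminus J$, where $d_i\asymp\omega^2$, gives
$|\tilde a|\sigma\lesssim S/(N\omega^2)+\tn{\tilde X'}$. These two bounds
and $\|e\|_\infty\lesssim\sigma L$ imply $\tn{\tilde X}\prec S/(N\omega^2)$,
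which proves the claim.

Let $f\in\R^J$ with $|f|\lesssim|X_J|$. By the separation theorem, $W$
meets the box
\[
\{Z:\ Z_J=f,\ \ |Z_i|\le\zeta_i/L\ \text{ for }i\notin J\}
\]
if $f\cdot\tilde V_J\le L^{-1}\sum_{i\notin J}\zeta_i|\tilde V_i|$ for all
$\tilde V\in U$. For large $C_2$ this follows from (\ref{small}) and
(\ref{absorb}). In the same way, every $f\in\R^J$ with $|f|\le|V_J|$
extends to a vector of $U$ that is bounded by $d_i/L$ outside $J$.

\medskip\noindent\emph{The path.}
For $\vartheta=0,1/n,\dots,1$ with $n=\lceil L^2\rceil$, define a point as
follows. On $J$, use the formulas for a centre, with gap
$(1-\vartheta t)\bar\mu$ and
$\psi_i=(1-\vartheta)\bar\psi_i+\vartheta\psi_i'$. By monotonicity of
$\sinh$ and $\tanh$, the resulting $x_i$ and $v_i$ differ from the linear
interpolation between the two centres by $O(|X_i|)$ and by at most
$|V_i|$, respectively. Extend these differences to vectors of $W$ and $U$
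as above, taking zero at $\vartheta=0,1$. Outside $J$, add the extensions
to the linear interpolation, putting the primal correction into the major
variable.

The resulting points are feasible. Outside $J$, all variables and slacks
stay within a factor $1+O(1/L)$ of their initial values. On $J$, they
change by such a factor between consecutive points, and their products at
these points equal $(1-\vartheta t)\bar\mu$. So
$z_js_j=(1+O(1/L))\bar\mu$ along all the connecting segments, which
therefore lie in $\cN(\Gamma)$.\qed

\subsection{The classical long-step method}

The long-step method of \cite{KMY} (see \cite[Chapter 5]{Wright}) imposes
only the lower bound $z_js_j\ge\gamma\mu$, with $\gamma\in(0,1)$ fixed. It
takes a step of length $t\le1$ along the feasible direction given by
$s_j\Delta z_j+z_j\Delta s_j=\beta\mu-z_js_j$, where $\beta$ is the
centring parameter.

\begin{corollary}
Let $P=\alpha_cN+O(\sqrt N)$. Start the method in $\cN(1/\gamma)$ at a gap
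between $1$ and $N^{O(1)}$. Suppose $\beta$ stays bounded away from $1$
and $t\le4\beta$ at each step; the latter is automatic if $\beta\ge1/4$.
Then w.o.p.\ the method needs at least $N^{1/8-\eta}$ iterations to reach
gap $1/N$.
\end{corollary}

\begin{proof}
A step multiplies the gap by $1-t+t\beta\ge(1-t/2)^2$, and the new product
is $(1-t)z_js_j+t\beta\mu+t^2\Delta z_j\Delta s_j$. The lower bound holds
along the whole step: directly if $\Delta z_j\Delta s_j\ge0$, and by
concavity otherwise. By the inequality of arithmetic and geometric means,
the new product is at most $((1-t/2)z_js_j+t\beta\mu/2)^2/(z_js_j)$. Hence
$\sqrt{z_js_j/\mu}$ grows by at most $t/\sqrt\gamma$ during the step. The
step lengths sum to $O(L)$ until the gap reaches $1/N$. So the trajectory
lies in $\cN(O(L^2))$, and Theorem~\ref{main}(a) applies with $\eta/2$.
\end{proof}

Some hypothesis of this kind is necessary. On the chord between the centres
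of gaps $\mu$ and $\mu/2$, every product is at least $\mu/2$. With only the
lower bound and no restriction on directions, $O(L)$ segments would
therefore suffice for every linear program.

\section{Summary and discussion}

We have shown that the line $\alpha=\alpha_c(\rho)$, which separates
success from failure of the $L_1$-reconstruction, is also a singularity of
the cost of path following. On the line, the least number of steps grows
as $\mu^{-1/8}$, down to the scale $\mu\approx1/N$ set by sample
fluctuations. Above the line it levels off at $(\alpha-\alpha_c)^{-1/4}$.
With one classical dense factorization per iteration, a critical instance
thus costs at least $N^{3+1/8-o(1)}$ operations. The points and arcs depend
on $F$ only through its kernel, so the results also hold for the full-rank
rotationally invariant ensembles discussed in \cite{KWT}.

The lower bound concerns feasible methods that follow the standard central
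path. It says nothing about other barriers or other algorithms. The upper
bound shows that a short path exists, and we do not claim that each of its
segments can be found with one linear solve. Methods confined to Newton
directions may well need more steps than (\ref{law}). We have also not
proved a matching upper bound for gaps below $(|\eps|+N^{-1/2})^2$ inside
the critical window or on the failure side.

\appendix

\section{Proof of Proposition \ref{p:dec}}

This is a computation of Kac--Rice type. Regard $e=e(v)$ as the function on
$(-1,1)^N$ given by the first equation of (\ref{centre}). Its Jacobian $D$
is diagonal and positive. Let
$\Sigma=\{v:\ v\cdot e=0,\ v\ne0,\ e\ne0\}$. This is a smooth hypersurface,
because $v\cdot\nabla(v\cdot e)=v\cdot Dv>0$ on it. The centre lies in
$\Sigma$ almost surely, since $v=0$ or $e=0$ would put a fixed nonzero
vector in $W$ or $U$. Write $\hat v,\hat e$ for the unit vectors,
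$H=\{v,e\}^\perp$, $p=\sqrt\alpha$, $q=\sqrt{1-\alpha}$ and
$n(v)=p\hat e+q\hat v$.

\medskip\noindent\emph{The law of $(v,U')$.}
By uniqueness of the centre, $(v,U')\mapsto U=\R v\oplus U'$ is a bijection
onto a subset of full measure of the Grassmannian. Choose orthonormal bases
$a_1=\hat v,a_2,\dots,a_P$ of $U$ and $b_1=\hat e,b_2,\dots,b_{N-P}$ of
$W$. The invariant volume is $|\bigwedge_{k,l}b_l\cdot da_k|$
\cite{Santalo}. The factors with $k,l\ge2$ give the invariant volume for
$U'$. The others are $b_l\cdot dv/|v|$ for $l\ge1$ and
$-a_k\cdot D\,dv/|e|$ for $k\ge2$. Taking their exterior product with
$d(v\cdot e)=(e+Dv)\cdot dv$, we find that the law of $(v,U')$ is
\begin{equation}
\frac{\Omega_P\Omega_{N-P}}{\Omega_N\Omega_{N-1}}\;
\frac{\det(D|_U)}{|v|^{N-P-1}|e|^{P-1}}\;\delta(v\cdot e)\,dv\,dU'.
\label{KR}
\end{equation}
Here $D|_U$ is the restricted quadratic form, $dU'$ is the uniform
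probability measure, and $\Omega_l$ is the area of the unit sphere of
$\R^l$. The prefactor is the ratio of the volumes of the two Grassmannians.

Let $D_0=\hat v\cdot D\hat v$, and let $\tilde D$ be the Schur complement
of $D_0$ in $D|_{e^\perp}$. It is a positive form on $H$, and
$\det(D|_U)=D_0\det(\tilde D|_{U'})$. Let $\nu_l$ be its eigenvalues, and
let $O$ be an orthonormal frame of $U'$ written in its eigenbasis. By the
Cauchy--Binet formula,
\begin{equation}
\det(\tilde D|_{U'})=\sum_{|S|=P-1}\det(O_S)^2\prod_{l\in S}\nu_l.
\label{CB}
\end{equation}
The mean of (\ref{CB}) over uniform $U'$ is
$\mathsf e_{P-1}(\nu)/\binom{N-2}{P-1}$, where $\mathsf e_{P-1}$ is the
elementary symmetric polynomial.

\medskip\noindent\emph{Part (b).}
By (\ref{KR}), the conditional density of $U'$ is proportional to
(\ref{CB}). By Minkowski's inequality it suffices to show that
$\E\det(O_S)^4\le N^2(\E\det(O_S)^2)^2$. A standard Gaussian
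$(N-2)\times(P-1)$ matrix factors as $Z=O(Z^{\rm T}Z)^{1/2}$ with
independent factors. So the ratio $\E\det(O_S)^4/(\E\det(O_S)^2)^2$ is at
most the same ratio for $Z_S$. Now $\det(Z_S)^2$ is a product of
independent chi-square variables with $1,\dots,P-1$ degrees of freedom.
Its ratio is $\prod_{l<P}(l+2)/l=P(P+1)/2\le N^2$.

\medskip\noindent\emph{Part (a).}
The map $n$ is injective on $\Sigma$. Suppose that $n(v)=n(v')$ with
$v\ne v'$, so that $q(\hat v-\hat v')=-p(\hat e-\hat e')$. Taking the inner
product with $\hat e+\hat e'$ shows that $\hat v\cdot\hat e'$ and
$\hat v'\cdot\hat e$ have a common value $t$. Since $(e-e')\cdot(v-v')>0$,
we have $t<0$. But then $(\hat v-\hat v')\cdot(\hat e-\hat e')=-2t>0$,
although these two vectors point in opposite directions.

The tangent space of the sphere at $n$ is spanned by $q\hat e-p\hat v$ and
$H$. On $\Sigma$, the corresponding components of $dn$ are
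$\hat e\cdot dv/|v|$ and the projection of $(q/|v|+pD/|e|)\,dv$ on $H$.
Taking the exterior product with $d(v\cdot e)$ again, we see that the
uniform probability measure on the sphere pulls back to
\[
\Omega_N^{-1}D_0\det\bigl(q/|v|+p\tilde D/|e|\bigr)\,\delta(v\cdot e)\,dv .
\]
All terms in the expansion of this determinant are positive. It is
therefore at least $(q/|v|)^{N-P-1}(p/|e|)^{P-1}\mathsf e_{P-1}(\nu)$.
Comparing with (\ref{KR}) and using injectivity, the law of $n$ is at most
$K_0$ times the uniform law, where
\[
K_0=\frac{\Omega_P\Omega_{N-P}}
{\Omega_{N-1}\binom{N-2}{P-1}p^{P-1}q^{N-P-1}}
=\frac{2\,\Gamma(\frac{P+1}2)\,\Gamma(\frac{N-P+1}2)}
{\Gamma(\frac N2)\,p^{P-1}q^{N-P-1}}
\le2pq\sqrt{\pi N}\le\sqrt{\pi N}.
\]
Here $\Gamma(\cdot)$ is Euler's function. We used the duplication formula
and the bounds $\Gamma(t+\frac12)\le\sqrt{2\pi}\,t^t\exp(-t)$ and
$\Gamma(t)\ge\sqrt{2\pi/t}\,t^t\exp(-t)$. Multiplying $n$ by the
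independent radius $R$ gives (a).\qed

\section{Proof of Proposition \ref{p:prof}}

\emph{A priori bounds.}
Let $J=\{i:|v_i|>1/2\}$. Outside $J$ we have $|x_i|\le2\mu$. As
$\|F\|\le3$ w.o.p., $y$ lies within $6\mu\sqrt N$ of the span of the
columns in $J$. For a fixed set $J$, the squared distance from $y$ to that
span is $|x^0_{J^c}|^2/N$ times a chi-square variable with $P-|J|$ degrees
of freedom. By a union bound, it is w.o.p.\ $\gtrsim N$ for all $J$ with
$|J|\le cN$, if $c$ is small. Hence $|v|^2\gtrsim N$ and $\lambda\asymp1$.

By Proposition \ref{p:dec}(a), we may treat the pairs $(x_i^0,g_i)$ as
i.i.d., with $g_i$ standard Gaussian and independent of $x_i^0$. In
particular $\|g\|_\infty\le L$ and $R^2=N+O(L\sqrt N)$ w.o.p. Since
$e=\sigma(g-\lambda v)$, this gives the bounds on $e$ in (i).

The parameters $\sigma$ and $\chi$ are random, so we need a uniform law of
large numbers. A semialgebraic family of subsets of $\R^2$ has finite
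Vapnik--Chervonenkis dimension \cite{SY}. By the relative deviation
inequality \cite[Theorem 5.1]{BBL}, w.o.p.\ every set $S$ of such a family
satisfies
\begin{equation}
\bigl|\#\{i:(x_i^0,g_i)\in S\}-N\Pr(S)\bigr|
\lesssim L\sqrt{N\Pr(S)}+L^2. \label{VC}
\end{equation}

\medskip\noindent\emph{The replica symmetric equations.}
From now on $\E$ and $\Pr$ refer to a single pair $(x^0,g)$, with the
parameters frozen. Put $\xi=x^0/\sigma$ and $\theta=|\xi+g|-\lambda$. Let
$v\in(-1,1)$ solve
\begin{equation}
\lambda v+\frac{2\omega^2v}{1-v^2}=\xi+g, \label{site}
\end{equation}
which is (\ref{cavity}) divided by $\sigma$. We know that
$|e|^2=\alpha\sigma^2R^2$ and $e\cdot v=0$. Applying (\ref{VC}) to level
sets and integrating gives
\begin{equation}
\E(g-\lambda v)^2=\alpha+O(\epsilon_N),\qquad
\E[(g-\lambda v)v]=O(\epsilon_N),\qquad \epsilon_N=L^3/\sqrt N.
\label{RS}
\end{equation}
Let $v_0$ be the projection of $(\xi+g)/\lambda$ on $[-1,1]$, which is the
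limit of $v$ as $\omega\to0$. From (\ref{RS}) and integration by parts,
\begin{equation}
\E[g(g-\lambda v)]=\alpha+O(\epsilon_N),\qquad
\E[g(g-\lambda v_0)]=\Pr(\theta>0). \label{trace}
\end{equation}

\medskip\noindent\emph{Both $\omega$ and $\sigma$ tend to zero.}
Take any sequence of parameters satisfying (\ref{RS}) with $N\to\infty$.
Pass to a subsequence on which $\lambda$ converges in $(0,\infty)$ and
$\omega,\sigma$ converge in $[0,\infty]$. Recall that
$\sigma\omega^2=\mu\to0$ and $\alpha\to\alpha_c$.

Suppose $\omega\not\to0$. Then $\sigma\to0$ and $v\to\sgn x^0$ on
$x^0\ne0$, while on $x^0=0$ the limit of $v$ lies strictly inside $(-1,1)$.
The first equation of (\ref{RS}) gives $\alpha_c>M(\lambda)$ in the limit,
contradicting (\ref{M}). So $\omega\to0$.

Suppose next that $\sigma\not\to0$. In the limit $\xi$ is finite, and
$\E[(g-\lambda v_0)v_0\mid x^0\ne0]>-\lambda$. The second equation of
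(\ref{RS}) then gives $(1-\rho)\E(|g|-\lambda)_+<\rho\lambda$. This says
$M'(\lambda)>0$, so $\lambda>\lambda_*$. By (\ref{trace}),
$\alpha_c\le\rho+(1-\rho)\Pr(|g|>\lambda)<\alpha_c$, which is absurd. So
$\sigma\to0$.

\medskip\noindent\emph{Expansion near the critical point.}
With $d=1-|v|$, equation (\ref{site}) reads
$\omega^2/d-\lambda d=\theta+O(\omega^2)$. Solving this quadratic gives
(ii), and also
\[
|v-v_0|\lesssim\frac{\omega^2}{\omega+|\theta|}.
\]
We compare the first expectation in (\ref{RS}) with $M(\lambda)$ in three
stages.
\begin{itemize}
\item On $x^0=0$,
$(g-\lambda v)^2-(g-\lambda v_0)^2=2\lambda\theta_+d+\lambda^2(v-v_0)^2$.
This has mean $\asymp\omega^2$.
\item On $x^0\ne0$, the density of $\xi$ is at most $\sigma$. Replacing $v$
by $v_0$ there costs
$O(\omega^2\sigma\log(1/(\sigma\omega)))=o(\omega^2+\sigma)$.
\item On $x^0>0$, the number $f=\lambda(1-v_0)$ equals
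$\min\{(\lambda-g-\xi)_+,2\lambda\}$, and
\[
(g-\lambda)^2-(g-\lambda v_0)^2=f\,(2(\lambda-g)-f)
\in[\,f^2,\ 2f(\lambda-g)_+].
\]
The mean is $\asymp\sigma$, since the density of $\xi$ is $\asymp\sigma$ on
bounded sets. The case $x^0<0$ is symmetric.
\end{itemize}
The same replacements in the second equation of (\ref{RS}) give
$M'(\lambda)=O(\omega^2\log(1/\omega)+\sigma+\epsilon_N)$. Since
$M''\ge2\rho$, it follows that
$M(\lambda)-\alpha_c=o(\omega^2+\sigma+\epsilon_N)$. Altogether,
\begin{equation}
\eps+O(\epsilon_N)=K_1\omega^2-K_2\,\mu/\omega^2,\qquad K_1,K_2\asymp1.
\label{state}
\end{equation}
For admissible $\mu$ we have $\epsilon_N=o(|\eps|+\sqrt\mu)$ and
$\eps\ge-\sqrt\mu$. Solving (\ref{state}) gives
$\omega^2\asymp|\eps|+\sqrt\mu$, and then
$\sigma=\mu/\omega^2\lesssim\omega^2$. This completes (i), and shows that
$\omega\ge N^{-1/4}$.

\medskip\noindent\emph{Counting sites.}
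By (\ref{trace}) and $|v-v_0|\lesssim\omega$, we have
$\Pr(\theta>0)=\alpha+O(\omega)$. The density of $\theta$ is bounded above,
and the contribution of $x^0=0$ bounds it below on $[-\lambda,2]$. So
(\ref{VC}) gives (iii) and the size of $I_1$. Take
$I_2=\{0<|x_i^0|\le\sigma L^2\}$. Outside it, either $e_i=x_i$ or
$|x_i^0|\ge2|e_i|$, so that $|e_i|\le|x_i|\le\zeta_i$. Take
$I_3=\{\sigma\le|x_i^0|\le2\sigma,\ |h_i|\le\chi/2\}$. On it, $d_i\asymp1$,
so $\zeta_i\lesssim\mu=o(\sigma)$ and $|e_i|\gtrsim\sigma$. The sizes of
both sets follow from (\ref{VC}).\qed

\section{Proof of Proposition \ref{p:rig}}

We use Gordon's escape theorem \cite{Gordon} in the following form. Let $S$
be a subset of the unit sphere of $\R^N$ with
$\E\sup_{X\in S}g\cdot X\le\sqrt n-1-t$, where $g$ is standard Gaussian and
$t>0$. Then a uniform subspace of codimension $n$ meets $S$ with
probability at most $\exp(-t^2/2)$. It yields the following variant of the
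Kashin--Garnaev--Gluskin inequality \cite{Kashin,GG}.

\begin{lemma}\label{l:esc}
Let $N^{2/3}\le m\le N/L^3$. Partition the sites into fixed sets
$S_0,S_1,S_2$ with
\[
|S_0|\gtrsim N,\qquad |S_1|\lesssim m,\qquad |S_0|+|S_1|/2\le n-m,
\]
and fix signs $\iota_i$ on $S_1$. Let $q$ be zero, or a fixed vector with
$\|q\|_\infty\le1$ and $|q_i|\ge1/2$ on at least $cN$ sites of $S_2$. Put
\[
A_J(X)=\sum_{S_2\setminus J}|X_i|+\sum_{S_1}(\iota_iX_i)_+,\qquad
A_*(X)=\inf_{|J|\le m/L^3,\ b\in\R}A_J(X+bq).
\]
Then w.o.p.\ every $X$ in a uniform subspace of codimension $n$ satisfies
$\tn X\lesssim L^2A_*(X)/m$.
\end{lemma}

\begin{proof}
Let $g$ be standard Gaussian. Given $J$, define $g'$ to be $g_i$ on
$S_2\setminus J$, $\iota_i(\iota_ig_i)_+$ on $S_1$, and zero elsewhere.
With overwhelming probability, for all $|J|\le m/L^3$,
\[
\|g\|_\infty\le L,\qquad cN\le|g-g'|^2\le n-m+o(m),\qquad
|g'\cdot q|\lesssim Lm.
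\]
If $q\ne0$, subtract from $g'$ a multiple of $q_{S_2\setminus J}$ so that
$g'\cdot q=0$. The coefficient is $O(Lm/N)$. Since $g-g'$ vanished on
$S_2\setminus J$, this increases $|g-g'|^2$ by $O(L^2m^2/N)=o(m)$. Now
$g'\cdot X\le2LA_J(X+bq)$ for all $X$ and $b$. Let $\hat u$ be the unit
vector along $g-g'$, so that $\|\hat u\|_\infty\lesssim L/\sqrt N$. For a
unit vector $X$, with the best choice of $J$, we obtain
\begin{equation}
g\cdot X\le\sqrt n-\frac{cm}{\sqrt N}-c\sqrt N\,|X-\hat u|^2+2LA_*(X).
\label{width}
\end{equation}

Let $a_0=cm/(4L\sqrt N)$, with $c$ as in (\ref{width}). On the set of unit
vectors with $A_*(X)\le a_0$, the right side is at most
$\sqrt n-cm/(2\sqrt N)$. For $a\ge a_0$ and a large constant $C_0$, the
same bound holds on the set of unit vectors with $A_*(X)\le a$ and
$\tn X\ge C_0L^2a/m$. Indeed, on that set $\tn X\ge2\|\hat u\|_\infty$, so
\[
\sqrt N\,|X-\hat u|^2\ge\sqrt N\,m\tn X^2/4\gtrsim L^3a .
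\]
The exceptional event for $g$ adds $o(1)$ to the expected suprema. Since
$m/\sqrt N\ge N^{1/6}$, Gordon's theorem shows that w.o.p.\ the subspace
misses the first set, and misses the second for each of the $O(L)$ values
$a=2^la_0\le2\sqrt N$. As $A_*(X)\le\sqrt N$ for unit vectors, the lemma
follows.
\end{proof}

Now condition on $x^0$, $v$ and $R$, assuming the conclusions of
Proposition \ref{p:prof}. By Proposition \ref{p:dec}(b) and the
Cauchy--Schwarz inequality, we may take $U'$ to be uniform in
$H=\{v,e\}^\perp$. Then $W\cap H$ has the law of the intersection of $H$
with a uniform subspace of $\R^N$ of codimension $P-1$. The same holds for
$U'$ with codimension $N-P-1$. So Lemma~\ref{l:esc} applies to both.

For the first inequality in (a), note that $X'\in W\cap H$, and take
\[
n=P-1,\quad q=0,\quad S_2=\{\theta_i\le-c_1\tau\},\quad
S_1=\{0<\theta_i\le\tau\},\quad \iota_i=-\sgn h_i.
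\]
By Proposition \ref{p:prof}(iii),
$|S_0|+|S_1|/2\le P+CN\omega+Cc_1N\tau-cN\tau$. This is at most $n-m$ if
$c_1$ and the constant in $m$ are small. Moreover
\[
A_*(X')\le A(X)+|a|\sum_{\theta_i\le\tau}|e_i|,
\]
and by (i)--(iv) of the same proposition,
\begin{equation}
\sum_{\theta_i\le\tau}|e_i|\le\sum_{\theta_i\le\tau}\zeta_i
+|I_2|\,\|e\|_\infty\prec N\sigma\tau^2. \label{esum}
\end{equation}
This proves the first inequality.

For the second, write $V=bv+V'$ with $V'\in U'$, and take
\[
n=N-P-1,\quad q=v,\quad S_2=\{\theta_i\ge c_1\tau\},\quad
S_1=\{-\tau\le\theta_i\le0\},\quad \iota_i=\sgn h_i.
\]
The count of sites is symmetric to the previous one, and $|v_i|\ge1/2$ on
$I_1\subset S_2$. The lemma gives $\tn{V'}\prec B(V)/m$. Summing
$|bv_i|\le|V_i|+|V_i'|$ over $I_1$ gives $|b|\lesssim B(V)/N+\tn{V'}$.
Hence $\tn V\prec B(V)/m$.

For (b), take $S_1=\emptyset$, with $S_2=\{\theta_i\le C_1\omega\}$ for
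$X'$ and $S_2=\{\theta_i\ge-C_1\omega\}$ for $V'$. If $C_1$ is large,
Proposition \ref{p:prof}(iii) gives $|S_0|\le n-m$ in both cases. The same
two arguments then apply, with $C_1\omega$ in place of $\tau$ in
(\ref{esum}) and $I_1\setminus J$ in place of $I_1$.\qed

\end{document}
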